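# A Short Analysis of Online Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Orthogonal Matching Pursuit, due to Saad, Blanchard and Arlot, recovers the support of a sparse linear model in one pass over a data stream. Their main theorem shows that a selection step is correct and bounds its cost. We give a short proof of this theorem for the same algorithm, with slightly sharper bounds. The main observation is that all the confidence radii of the algorithm lie within constant factors of one number. A single inequality then controls the number of samples, the number of restarts and termination. The only results we quote are Hoeffding's lemma and the empirical Bernstein inequality from which the radii are defined.

## 1 Introduction

When data arrive in a stream and every observed coordinate has a cost, a feature selection method should spend few samples on features that are easy to accept or reject. Consider the model $y=\langle x,\beta^*\rangle+\epsilon$ with $x\in\mathbb R^d$ random, where the goal is to find $S^*=\operatorname{supp}(\beta^*)$.

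Orthogonal Matching Pursuit (OMP) enlarges a set $S$ by the feature most correlated with the current residual. Its support recovery was studied by Tropp (2004) and Zhang (2009). Rakotomamonjy, Koço and Ralaivola (2015) treated the choice of the next feature as a best arm problem. Saad, Blanchard and Arlot (2020), cited below as [SBA], introduced Online OMP. Its selection step alternates between stochastic gradient descent on $S$ and an elimination procedure on the other features, and restarts whenever the optimization was too coarse.

The main result of [SBA] is their Theorem 5.2, and theirs is the only proof of it that we know. That proof applies a concentration theorem for the sample variance to each feature. It counts restarts by converting radii to sample sizes and back. It obtains termination from a separate argument on stopped martingales. For the optimization it imports a high-probability theorem of Harvey, Liaw and Randhawa (2019), which rests on a generalized Freedman inequality.

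### 1.1 Main contributions

We remove these four ingredients.

- One Chernoff bound on the residual sum of squares shows that the largest and smallest radii are comparable (Proposition 4.2). This replaces the variance concentration for each feature.
- By this comparison, a restart can occur only while the optimization tolerance is above the scale of the signal (Lemma 5.1). This counts the restarts in one line, and it removes the term $\sqrt k/W_{i^*}$ from the optimization cost in [SBA].
- Almost sure termination follows from the same line.
- The guarantee for stochastic gradient descent, with the numerical constant used by the algorithm, follows directly from Hoeffding's lemma (Proposition 4.1).

**Organization.** Section 2 describes the population quantities. Section 3 recalls the selection step, and Section 4 gives its two subroutines with one probabilistic estimate for each. Section 5 states the theorem. Appendices A–E contain all the proofs.

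### 1.2 Notations used

We write $[d]=\{1,\dots,d\}$, $\Sigma$ for the covariance matrix of $x$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal R(\beta)=\mathbb E(y-\langle x,\beta\rangle)^2$. A subscript $F\subseteq[d]$ restricts a vector or matrix to the indices in $F$.

A set $S\subsetneq S^*$ is fixed throughout, with $k=|S|$ and $\bar k=\max\{1,k\}$. Vectors supported on $S$ are identified with vectors of $\mathbb R^k$.

We write $a\lesssim b$ if $a\le\kappa b$ for a constant $\kappa$ depending only on the parameters $\rho,L,M$ below. Finally, $\operatorname{Log}u=\max\{1,\log u\}$.

## 2 Assumptions and oracle scores

The following assumptions are in force throughout. They are those of [SBA], who impose the second and third on every set of size $|S^*|$.

**Assumption 1.** $\mathbb E x=0$ and $\mathbb E[\epsilon\mid x]=0$.

**Assumption 2.** For some $\mu\in[0,1)$, $\|\Sigma_{S^*}^{-1}\operatorname{Cov}(x_{S^*},x_j)\|_1\le\mu$ for all $j\notin S^*$.

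**Assumption 3.** The eigenvalues of $\Sigma_{S^*}$ lie in $[\rho,L]$, where $\rho>0$.

**Assumption 4.** Almost surely, $|y|<1$ and $\|x\|_\infty<M$.

Looking at a diagonal entry of $\Sigma_{S^*}$ shows that $\rho\le M^2$.

Let $\beta^S$ minimize $\mathcal R$ among vectors supported on $S$, and put $\Delta(\beta)=\mathcal R(\beta)-\mathcal R(\beta^S)$. The oracle scores are
$$Z_i=\mathbb E\big[x_i(y-\langle x,\beta^S\rangle)\big].$$
Let $i^*$ maximize $|Z_i|$ over $S^*\setminus S$, and put $z_*=|Z_{i^*}|$. For $i\notin S$ define
$$W_i=\max\big\{(1-\mu)|Z_i|,\ z_*-|Z_i|\big\},\qquad W=W_{i^*}=(1-\mu)z_*.$$

**Lemma 2.1.**

(a) We have $\|\beta^S\|\le1/\sqrt\rho$. For $\beta$ supported on $S$ and $i\in[d]$,
$$\Delta(\beta)=\mathbb E\langle x,\beta-\beta^S\rangle^2\ge\rho\|\beta-\beta^S\|^2,\qquad \big|\mathbb E[x_i(y-\langle x,\beta\rangle)]-Z_i\big|\le M\sqrt{\Delta(\beta)}.$$

(b) We have $0<z_*\le M$, and $|Z_j|\le\mu z_*$ for $j\notin S^*$.

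(c) For $i\notin S$, $W/2\le W_i\le M$.

**Remark.** The last inequality of (b) is the exact recovery argument of Tropp (2004), in the population form of [SBA, Lemma 2.1].

## 3 The selection step of Online OMP

### 3.1 Settings

Each query reveals chosen coordinates of a fresh independent copy of $(x,y)$. Costs are counted as in [SBA, Lemma I.4]. A gradient step costs $k$, and a step of the elimination procedure costs the number of features still active. The respective totals over one selection step are $C_{\mathrm{Optim}}$ and $C_{\text{Try-Select}}$.

### 3.2 Algorithm

Online OMP repeatedly adds to $S$ the output of the following procedure, whose recursion we write as a loop.

> **Select**$(S,\delta,1)$. For rounds $q=0,1,2,\dots$, with $\delta_q=2^{-q}\delta$ and $\xi_q=4^{-q}$:
>
> 1. Compute $\tilde\beta=$ **Optim**$(S,\delta_q,\xi_q)$.
> 2. Run **Try-Select**$(S,\delta_q,\tilde\beta,\xi_q)$. If it succeeds, return its set $U$. If it aborts, go to the next round.

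## 4 The Optimization and Selection Subroutines

In this section $\delta\in(0,1)$ and $\xi\in(0,1]$ are the inputs of a single round.

### 4.1 Optimization procedure

Let $\Pi$ be the projection onto the ball $\mathcal X=\{\beta\in\mathbb R^k:\|\beta\|\le2/\sqrt\rho\}$, and fix a starting point $\beta_0=\tilde\beta_0\in\mathcal X$.

> **Optim**$(S,\delta,\xi)$. Put $G=10kM^2/\sqrt\rho+2\sqrt kM$ and $T=\lceil21G^2\log(1/\delta)/(\rho\xi)\rceil$. For $t=0,\dots,T-1$, query a fresh $(x_S,y)$ and set
> $$g_t=2(\langle x_S,\beta_t\rangle-y)x_S,\qquad \beta_{t+1}=\Pi\Big(\beta_t-\frac{2g_t}{\rho(t+1)}\Big),\qquad \tilde\beta_{t+1}=\frac{t-1}{t+1}\tilde\beta_t+\frac2{t+1}\beta_{t+1}.$$
> Return $\tilde\beta=\tilde\beta_T$.

**Proposition 4.1.** The output always satisfies $\|\tilde\beta\|\le6/\sqrt\rho$. If $\delta\le1/2$, then
$$\mathbb P\big(\Delta(\tilde\beta)\ge\xi\big)\le e\,\delta^{42}\le\delta/12.$$

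The proof uses the weighted telescoping sum of Lacoste-Julien, Schmidt and Bach (2012). The idea of bounding the martingale variance by the excess risk is from Kakade and Tewari (2008). Absorbing that variance inside an exponential moment is also a known device; see Liu et al. (2023).

### 4.2 Selection strategy

Given $\tilde\beta$ and fresh data $(X_h,Y_h)_{h\ge1}$, let $r_h=Y_h-\langle X_h,\tilde\beta\rangle$. For $i\notin S$ and $n\ge2$, the empirical score and its sample variance are
$$\tilde Z_{i,n}=\frac1n\sum_{h\le n}X_{h,i}r_h,\qquad V_{i,n}=\frac1{n-1}\sum_{h\le n}\big(X_{h,i}r_h-\tilde Z_{i,n}\big)^2.$$
With $B=M+M^2\|\tilde\beta\|_1$ and $\ell_n=\log(8dn^2/\delta)$, the confidence radius is
$$c_{i,n}=\sqrt{\frac{8V^+_{i,n}\ell_n}{n}}+\frac{28B\ell_n}{3(n-1)},\qquad V_{i,n}^+=\max\Big\{V_{i,n},\frac{LM^2}{1000\rho}\Big\}.$$

> **Try-Select**$(S,\delta,\tilde\beta,\xi)$. Start with the active set $A=[d]\setminus S$ and with $U=\emptyset$. At step $n=1,2,\dots$, read $Y_n$ and the coordinates $A\cup S$ of $X_n$. If $n\ge2$, do the following.
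>
> 1. If $\min_{i\in A}c_{i,n}<2M\sqrt\xi$, *abort*.
> 2. Put $a_i=|\tilde Z_{i,n}|-c_{i,n}$ and $b_i=|\tilde Z_{i,n}|+c_{i,n}$. Let $\hat\imath$ maximize $b_i$ over $A$.
> 3. Add to $U$ each $i\in A$ with $a_i\ge\mu b_{\hat\imath}$. Remove from $A$ each $i$ with $b_i\le a_{\hat\imath}$.
> 4. If $(1-\mu)|\tilde Z_{\hat\imath,n}|>2c_{\hat\imath,n}$, *succeed* and return $U$.

As in the complexity analysis of [SBA, Appendix I], updates and tests concern active features only. We use the sample variance of their Appendix E. The formula in their Section 4 is twice as large, and our proof covers that choice as well.

The radii are all governed by the single scale
$$w_n=\sqrt{\ell_n/n}+B\ell_n/n.$$

**Proposition 4.2.** Fix $\tilde\beta$ supported on $S$ with $\|\tilde\beta\|\le6/\sqrt\rho$. With probability at least $1-5\delta/12$, for all $i\notin S$ and $n\ge2$,
$$|\tilde Z_{i,n}-Z_i|\le\tfrac12c_{i,n}+M\sqrt{\Delta(\tilde\beta)},\tag{1}$$
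$$w_n\lesssim c_{i,n}\lesssim w_n.\tag{2}$$

Inequality (1) is obtained as in [SBA, Proposition 4.2]. The two-sided comparison (2) is what shortens the rest of the analysis.

## 5 Guarantees and Computational Complexity

Once the two propositions are available, the analysis of a round is deterministic.

**Lemma 5.1.** Consider a call of Try-Select in which $\Delta(\tilde\beta)<\xi$, and (1) and (2) hold for all $i\notin S$ and $n\ge2$. Then:

(a) $i^*$ is never removed, and $U\subseteq S^*\setminus S$;

(b) if a feature $i\notin S$ is read at step $n\ge2$, then $W_i\lesssim w_n$;

(c) if the call aborts, then $W\lesssim\sqrt\xi$.

Parts (a) and (b) follow the usual successive elimination argument (Even-Dar, Mannor and Mansour, 2006), as do Lemmas G.1 and I.7 of [SBA].

**Theorem 5.2.** Suppose Assumptions 1–4 hold, $S\subsetneq S^*$ and $\delta\in(0,1)$. Then Select$(S,\delta,1)$ terminates almost surely and returns a non-empty set $U\subseteq[d]\setminus S$ with
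$$\mathbb P(U\subseteq S^*)\ge1-2\delta.$$
With probability at least $1-\delta$,
$$C_{\mathrm{Optim}}\le\kappa\,\frac{k^3}{W^2}\operatorname{Log}\frac1{\delta W},$$
$$C_{\text{Try-Select}}\le\kappa\sum_{i\notin S}\max\Big\{\frac1{W_i^2},\frac{\sqrt{\bar k}}{W_i}\Big\}\operatorname{Log}\frac d{\delta W}\ \operatorname{Log}\frac1W,$$
where $\kappa$ depends only on $\rho,L,M$. If $\delta\le1/2$, the inclusion $U\subseteq S^*$ and both cost bounds hold together with probability at least $1-\delta$.

**Remarks.**

- This implies Theorem 5.2 of [SBA], whose bounds are at least as large. Their first bound has $\max\{W^{-2},\sqrt k/W\}$ in place of $W^{-2}$, and $\bar k/(\delta W)$ inside the logarithm. Their second has $\bar k/W$ inside the last logarithm.
- The logarithms in [SBA] have to be read as $\operatorname{Log}$, since otherwise their second bound vanishes for $k=0$ and $W=1$. The two readings agree when $W\le1/e$.
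- The cost count of [SBA] leaves out the $k$ operations per step that form the residual. Charging for them adds $k$ times the summand of index $i^*$ to the second bound.

## A Proof of Lemma 2.1

(a) The variable $\langle x,\beta^S\rangle$ is the orthogonal projection of $y$ in $L^2$ onto the span of $(x_j)_{j\in S}$. Hence $\rho\|\beta^S\|^2\le\mathbb Ey^2\le1$, and Pythagoras' theorem gives the formula for $\Delta$. The last inequality is Cauchy–Schwarz applied to $\mathbb E[x_i\langle x,\beta^S-\beta\rangle]$.

(b) The projection property also gives $Z_i=0$ for $i\in S$, and $|Z_i|\le M\sqrt{\mathcal R(\beta^S)}\le M$ for all $i$. Let $v=(\beta^*-\beta^S)_{S^*}$, which is non-zero because $S\ne S^*$. By Assumption 1, $Z_j=\langle\operatorname{Cov}(x_{S^*},x_j),v\rangle$ for every $j$. In particular $Z_{S^*}=\Sigma_{S^*}v\ne0$, so $z_*=\|Z_{S^*}\|_\infty>0$. For $j\notin S^*$, Assumption 2 gives
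$$|Z_j|=\big|\langle\Sigma_{S^*}^{-1}\operatorname{Cov}(x_{S^*},x_j),Z_{S^*}\rangle\big|\le\mu z_*.$$

(c) By (b), $|Z_i|\le z_*$ for all $i$. So $W_i\le z_*\le M$. Adding the two terms in the definition of $W_i$ gives $2W_i\ge z_*-\mu|Z_i|\ge W$. ∎

## B Proof of Proposition 4.1

We use Hoeffding's lemma (Hoeffding, 1963): if $|X|\le b$, then $\mathbb E e^{X-\mathbb EX}\le e^{b^2/2}$.

The case $k=0$ is trivial, so let $k\ge1$. If $T=1$, then $\tilde\beta=2\beta_1-\beta_0$. If $T\ge2$, the averaging recursion gives the convex combination
$$\tilde\beta=\sum_{t=1}^T\frac{2(t-1)}{T(T-1)}\,\beta_t.$$
In both cases $\|\tilde\beta\|\le6/\sqrt\rho$.

Now let $\delta\le1/2$. Since $G^2\ge\rho$, we have $T\ge2$. Put
$$u_t=\beta_t-\beta^S,\qquad D=\sum_{t=1}^Tt\,\Delta(\beta_t),\qquad\lambda=\frac{4\rho}{TG^2}.$$
The weight of $\beta_t$ in $\tilde\beta$ is at most $2t/T^2$. By convexity of $\Delta\ge0$ and the choice of $T$,
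$$\lambda D\ge\frac{\lambda T^2}2\Delta(\tilde\beta)\ge42\log(1/\delta)\,\frac{\Delta(\tilde\beta)}\xi.$$
By Markov's inequality, it suffices to prove that $\mathbb Ee^{\lambda D}\le e$.

For the analysis, run one extra step, so that $g_T$ and $\beta_{T+1}$ are defined. Since $\beta_t\in\mathcal X$ and $\sqrt\rho\le M$,
$$\|g_t\|\le4kM^2/\sqrt\rho+2\sqrt kM\le G/2.$$
The projection $\Pi$ does not increase the distance to $\beta^S\in\mathcal X$, so $\|u_{t+1}\|^2\le\|u_t-\frac{2}{\rho(t+1)}g_t\|^2$. Expanding the square gives
$$t\langle g_t,u_t\rangle\le\frac{\rho\,t(t+1)}4\big(\|u_t\|^2-\|u_{t+1}\|^2\big)+\frac{G^2}{4\rho}.$$
Summing over $t$ and using Lemma 2.1(a),
$$\sum_{t=1}^Tt\langle g_t,u_t\rangle\le\sum_{t=1}^T\frac{\rho t}2\|u_t\|^2+\frac1\lambda\le\frac D2+\frac1\lambda.\tag{3}$$

Given the past, $\langle g_t,u_t\rangle$ has mean $\langle\nabla\Delta(\beta_t),u_t\rangle=2\Delta(\beta_t)$ and absolute value at most $G\|u_t\|/2$. For $t\le T$, Hoeffding's lemma yields
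$$\mathbb E\Big[e^{\lambda t(2\Delta(\beta_t)-\langle g_t,u_t\rangle)}\,\Big|\,\text{past}\Big]\le e^{\lambda^2t^2G^2\|u_t\|^2/8}\le e^{\lambda t\Delta(\beta_t)/2}.$$
By successive conditioning,
$$\mathbb E\exp\Big(\tfrac32\lambda D-\lambda\sum_{t=1}^Tt\langle g_t,u_t\rangle\Big)\le1.$$
By (3), the exponent is at least $\lambda D-1$. ∎

## C Proof of Proposition 4.2

We use Theorem 4 of Maurer and Pontil (2009), rescaled and applied to both signs. It concerns $n\ge2$ i.i.d. variables in $[-B,B]$ with sample variance $V$. For any $\ell>0$, with probability at least $1-4e^{-\ell}$, their sample mean is within
$$\sqrt{\frac{2V\ell}n}+\frac{14B\ell}{3(n-1)}$$
of their expectation.

Fix $n\ge2$. We have $|X_{h,i}r_h|\le M|r_h|\le B$. The quoted inequality and Lemma 2.1(a) therefore give (1) for all $i\notin S$, outside an event of probability at most $4de^{-\ell_n}$.

The variables $(Mr_h/B)^2$ lie in $[0,1]$, where $e^s\le1+2s$. Hence
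$$\mathbb E\exp\Big(\sum_{h\le n}(Mr_h/B)^2\Big)\le\exp\big(2nM^2\mathcal R(\tilde\beta)/B^2\big).$$
By Markov's inequality, outside an event of probability at most $e^{-\ell_n}$,
$$\max_{i\notin S}V_{i,n}\le\frac{2M^2}n\sum_{h\le n}r_h^2\le4M^2\mathcal R(\tilde\beta)+\frac{2B^2\ell_n}n.$$
Here $\mathcal R(\tilde\beta)\le2+2L\|\tilde\beta\|^2\lesssim1$. Together with the floor in the definition of $V^+_{i,n}$, this gives
$$1\lesssim V^+_{i,n}\lesssim1+B^2\ell_n/n\qquad\text{for all }i\notin S.$$
Substituting into the definition of $c_{i,n}$ gives (2).

The total failure probability is at most
$$\sum_{n\ge2}5de^{-\ell_n}=\frac{5\delta}8\sum_{n\ge2}\frac1{n^2}\le\frac{5\delta}{12}.\qquad∎$$

## D Proof of Lemma 5.1

At any step $n\ge2$ that does not abort, every active $i$ satisfies $M\sqrt{\Delta(\tilde\beta)}<M\sqrt\xi\le c_{i,n}/2$. By (1),
$$a_i<|Z_i|<b_i.$$

(a) While $i^*$ is active, $b_{i^*}>z_*\ge|Z_{\hat\imath}|>a_{\hat\imath}$. So $i^*$ is never removed, and $b_{\hat\imath}>z_*$ at every such step. A feature $j$ added to $U$ satisfies $|Z_j|>a_j\ge\mu b_{\hat\imath}\ge\mu z_*$. By Lemma 2.1(b), $j\in S^*$.

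(b) For $n=2$, use $W_i\le M$ and $w_2\ge1$. For $n\ge3$, consider step $n-1$, and let $c$ be the largest active radius at that step. Since $i$ was not removed,
$$|Z_i|>b_i-2c>a_{\hat\imath}-2c\ge b_{\hat\imath}-4c>z_*-4c.$$
Since the call did not succeed, $(1-\mu)|Z_i|\le(1-\mu)b_{\hat\imath}\le3c$. Therefore, by (2), $W_i\le4c\lesssim w_{n-1}\le2w_n$.

(c) Suppose the call aborts at step $n$. By (a), $i^*$ is read at that step. Then (b) and (2) give
$$W\lesssim w_n\lesssim\min_{i\in A}c_{i,n}<2M\sqrt\xi.\qquad∎$$

## E Proof of Theorem 5.2

Give each subroutine of each round its own infinite i.i.d. sample. This does not change the law of the algorithm, and it defines every round whether or not it is reached. We first assume $\delta\le1/2$.

Call round $q$ *good* if it satisfies the hypotheses of Lemma 5.1. By Proposition 4.1, and Proposition 4.2 applied conditionally on $\tilde\beta$, round $q$ fails to be good with probability at most $\delta_q/12+5\delta_q/12=\delta_q/2$. So the event $\mathcal E$ that all rounds are good has probability at least $1-\delta$.

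**Termination and correctness.** Every round ends, because $V_{i,n}\le2B^2$ forces $c_{i,n}\to0$. By Lemma 5.1(c), a good round $q$ can abort only if $2^q\lesssim1/W$. Since $W\le M$, there is a deterministic integer $Q\ge1$ such that
$$2^Q\lesssim1/W\quad\text{and every good round }q\ge Q\text{ succeeds}.\tag{4}$$
The probability of never terminating is thus at most $\delta_q/2$ for every $q\ge Q$, so it is zero.

At a success, $(1-\mu)|\tilde Z_{\hat\imath,n}|>(1+\mu)c_{\hat\imath,n}$. This says $a_{\hat\imath}>\mu b_{\hat\imath}$, so $\hat\imath\in U$ and $U\ne\emptyset$. On $\mathcal E$, Lemma 5.1(a) gives $U\subseteq S^*$, and by (4) only rounds $q\le Q$ are run. We bound the costs on $\mathcal E$.

**Cost of Optim.** Since $G\lesssim k$, the definition of $T$ and (4) give
$$C_{\mathrm{Optim}}\lesssim\sum_{q=0}^Qk^34^q\operatorname{Log}\frac{2^q}\delta\lesssim\frac{k^3}{W^2}\operatorname{Log}\frac1{\delta W}.$$

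**Cost of Try-Select.** Fix $i\notin S$ and put $H_i=\max\{W_i^{-2},\sqrt{\bar k}/W_i\}$. Let $n\ge2$ be the last step of round $q\le Q$ at which $i$ is read. Since $B\lesssim\sqrt{\bar k}$, Lemma 5.1(b) gives
$$W_i\lesssim\sqrt{\ell_n/n}+\sqrt{\bar k}\,\ell_n/n.$$
Hence $n\le K\log(8dn^2/\delta_q)$, where $K=\kappa'H_i$ and $\kappa'$ depends only on $\rho,L,M$. Inserting $\log n\le\log(4K)+n/(4K)$ yields
$$n\le2K\log\frac{128dK^2}{\delta_q}\lesssim H_i\operatorname{Log}\frac d{\delta W}.$$
The last step uses $K\lesssim d/W^2$, from Lemma 2.1(c), and $1/\delta_q\lesssim1/(\delta W)$, from (4). Summing over $i\notin S$ and over at most $Q+1\lesssim\operatorname{Log}(1/W)$ rounds gives the stated bound.

**The case $\delta>1/2$.** The claim $\mathbb P(U\subseteq S^*)\ge1-2\delta$ is now trivial, and rounds $q\ge1$ still have $\delta_q\le1/2$. Call round $0$ good as soon as (1) and (2) hold, so that again $\mathbb P(\mathcal E)\ge1-\delta$.

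For round $0$, the remaining arguments use only conclusion (b) of Lemma 5.1, and it holds directly. The case $n=2$ is unchanged. If step $n\ge3$ is reached, then step $n-1$ did not abort. As $\xi_0=1$, every $i\notin S$ then satisfies
$$W_i\le2M\le\min_{j\in A}c_{j,n-1}\lesssim w_n.\qquad∎$$
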